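\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\title{Federated Myopic Community Detection with Clients of Unknown Quality:\\ A Sharp Expansion Threshold and a Cut Condition for Every Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of two communities by a server that receives censored subgraphs from myopic clients and does not know how reliable any client is.
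Ke and Honorio proved that a semidefinite program succeeds when a signed Cheeger-type constant, quadratic in the conductance of the expected consensus graph, exceeds a multiple of $\sigma\sqrt{\log n}+\log n$. Here $\sigma^2$ is the largest noise variance at a node.
We show that after adding triangle inequalities, this constant can be replaced by the edge expansion itself.
When $\sigma^2\gg\log n$, the required expansion is $(1+o(1))\sigma\sqrt{2\log n}$, and no algorithm can improve the constant $\sqrt2$.
We then remove expansion altogether. If no client is biased against the truth, a near-linear time server recovers the communities on every topology, provided that the vote across each cut has polylogarithmic signal-to-noise ratio.
Neither server uses the parameters of the clients.
\end{abstract}

\section{Introduction}

A large network is seldom observed by a single party. In the federated myopic model of Ke and Honorio \cite{KH}, each client sees some pairs of nodes, randomizes what it sees, and sends the result once to a server. The server must split the nodes into the two hidden communities.

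The clients have different signal, noise and censorship levels, and the server is told none of them. It knows which pairs were viewed, but not which reports are informative. A client with a small field of view sends too little data for its quality to be estimated. The graph that carries the signal is therefore hidden inside the graph of viewed pairs, and the two can have very different shapes.

The main theorem of \cite{KH} handles this situation when $\phi_{\bar G}\gtrsim\sigma\sqrt{\log n}+\log n$, where $\phi_{\bar G}$ is a Cheeger-type lower bound on the spectral gap of the signal graph. This quantity scales with the square of the conductance, so a mild bottleneck is expensive. We ask two questions:
\begin{itemize}
\item Can an efficient server avoid the quadratic loss, and how much expansion does it need?
\item Can it work without any expansion, as soon as each cut on its own carries enough signal?
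\end{itemize}

\textbf{Related Works.}
For a common noise rate on a known graph, Abbe, Bandeira, Bracher and Singer \cite{ABBS} analyzed maximum likelihood through edge expansion and the semidefinite program (SDP) through the spectral gap; see also \cite{BH,ZH}. Sharp constants for the SDP and related relaxations are known on complete and random graphs \cite{Ban,HWX,McRae}. Chen, Suh and Goldsmith \cite{CSG} gave cut conditions for maximum likelihood with known channels. Guruswami, Hsieh, Kothari and Manohar \cite{GHKM} contrasted cut and spectral conditions, and identified the corrupted edges of an arbitrary graph, outside a small discarded set, by expander decomposition. That approach decomposes a known signal graph, which our server does not have.

Bello, Ke and Honorio \cite{BKH} studied why a tighter relaxation improves exact recovery in experiments. The closest precursor of our first algorithm is due to Makarychev, Makarychev and Vijayaraghavan \cite{MMV}. They proved that the SDP with triangle inequalities is integral on sufficiently stable Max-Cut instances, by viewing its error as a metric of negative type, and we borrow this view. Their stability condition requires correct edges to outweigh wrong ones by a growing factor in every cut, whereas almost half of our reports may be wrong. We also use the theorem of Arora, Rao and Vazirani \cite{ARV} and, following Gu\'edon and Vershynin \cite{GV}, Grothendieck's inequality.

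Our second algorithm is related to opinion dynamics for community detection \cite{BCNPT,CNS}, to power iteration with fresh samples \cite{FPV}, and to contraction algorithms \cite{KS}. We know of no earlier efficient guarantee under a cut condition when the reliabilities are unequal and unknown.

\textbf{Summary of Our Contribution.}
\begin{itemize}
\item We prove that on a mildly expanding signal graph, the noise affects metrics of negative type essentially only through its sums at the nodes (Theorem \ref{thm:noise}).
\item We deduce exact recovery under a condition that is linear in the edge expansion (Theorem \ref{thm:main}). The server has the same input as in \cite{KH}, and the hypothesis of \cite{KH} implies ours. The leading constant is optimal (Theorem \ref{thm:lower}).
\item We give a near-linear time server that needs no expansion. It succeeds when every cut has signal-to-noise ratio at least $C\log n\log^2m$, where $m$ is the number of reports (Theorem \ref{thm:cut}). This is optimal up to a factor $O(\log^2m)$.
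\end{itemize}

\section{Problem Formulation}

Let $V=[n]$ and $\ell=\log n$. The letter $C$ denotes absolute constants, and $n$ is assumed larger than an absolute constant. For symmetric matrices $c,d$ with zero diagonal and $S\subset V$, write
\[
c(d)=\sum_{i<j}c_{ij}d_{ij},\qquad c(\partial S)=\sum_{i\in S,\,j\notin S}c_{ij}.
\]
The entrywise positive and negative parts are $c^+,c^-\ge0$, and $\circ$ is the entrywise product.

\subsection{The Federated Myopic Model}

The labels $y^*\in\{\pm1\}^n$ are arbitrary, and $Y^*=y^*y^{*\top}$. Client $k$ has a field of view $\Omega^{(k)}$, which is a set of pairs, and parameters $0\le q^{(k)}\le p^{(k)}\le1$ and $0\le r^{(k)}\le1/2$. It sees an edge on a viewed pair with probability $p^{(k)}$ if the labels agree and $q^{(k)}$ otherwise. It then flips this bit with probability $r^{(k)}$.

A \emph{report} is a pair $e=(\{i,j\},k)$ with $\{i,j\}\in\Omega^{(k)}$. Its value $X_e$ is $+1$ if the client declares an edge and $-1$ otherwise. The values are independent, and we put $s^{(k)}_{ij}=\PP(X_e=1)$ and $\theta_e=Y^*_{ij}\,\E X_e$. There are $m\ge n$ reports, of which $N_{ij}$ concern $\{i,j\}$. The consensus weight $W_{ij}$ is the sum of their values. Define the signal $\mu$, the noise $\xi$ and the noise level $\sigma$ by
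\[
w=W\circ Y^*,\qquad \mu=\E w,\qquad \xi=w-\mu,\qquad
\sigma^2=\max_i\sum_j\operatorname{Var}(W_{ij})=4\max_i\sum_{j,k}s_{ij}^{(k)}(1-s_{ij}^{(k)}).
\]
Thus $\mu$ is the weight matrix of the signed consensus graph $\bar G$ of \cite{KH}. The task is to recover $Y^*$ from the reports.

\subsection{Central Server Algorithms}

Algorithm \ref{alg:sdp} adds triangle inequalities to the program of \cite{KH}. It is an SDP of polynomial size and reads only $W$.

\begin{algorithm}[ht]
\caption{Metric Consensus}\label{alg:sdp}
Maximize $\langle W,Y\rangle$ subject to $Y\succeq0$, $Y_{ii}=1$, and
\[
a_ia_jY_{ij}+a_ja_kY_{jk}+a_ia_kY_{ik}\ge-1\qquad\text{for all distinct }i,j,k\text{ and }a_i,a_j,a_k\in\{\pm1\}.
\]
\end{algorithm}

Algorithm \ref{alg:dyn} maintains a partition $\cP$ of $V$ into \emph{cells}, and signs $\hat y$ that record the relative labels inside each cell. It simulates a voting process on the cells and merges those whose opinions are correlated. Its parameters are
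\[
\eta=2^{-62},\quad T=\lceil\log_2n\rceil,\quad R=\lceil8\eta^{-2}\log m\rceil,\quad J=\lceil2\eta^{-1}\log m\rceil,\quad \gamma=\frac{\eta}{16JRT},
\]
and its response function is $\psi(z)=\sgn(z)\min(1,\sqrt{|z|})$.

\begin{algorithm}[ht]
\caption{Vote and Merge}\label{alg:dyn}
\begin{algorithmic}[1]
\STATE Independently give each report a \emph{slot} in $\{1,2,\dots\}$, geometric with success probability $2\gamma$, and a uniformly random endpoint, its \emph{head}. Start with singleton cells and $\hat y=\one$.
\FOR{each of $J$ phases}
\STATE Set $D_a=1$ for each cell, and $\Gamma_{ab}=0$ for each ordered pair of distinct cells joined by a report.
\FOR{each of $R$ runs}
\STATE Draw the opinions $x_a^0$ independently and uniformly from $[-1,1]$.
\FOR{$t=0,\dots,T-1$}
\STATE Open the next slot. Initialize each $H_a^t$ independently with density $e^{-|z|}/2$.
\STATE For each report $e$ in the slot with head $i\in a$ and other endpoint $j\in b\ne a$, add to $H_a^t$ the product of $X_e\hat y_i\hat y_j$ and a fresh random sign of mean $x_b^t$.
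\STATE Set $x_a^{t+1}=\frac12x_a^t+\frac12\psi(H_a^t/D_a)$ for each cell.
\ENDFOR
\STATE Draw $t$ uniformly from $\{0,\dots,T-1\}$. Add $\sgn(H_a^t)\,x_b^t/R$ to each $\Gamma_{ab}$, and add $\one\{|H_a^t|\ge D_a\}-0.01$ to each $\log D_a$.
\ENDFOR
\STATE Take a spanning forest of the pairs with $|\Gamma_{ab}|\ge\eta$, and signs $\varsigma_a$ with $\varsigma_a\varsigma_b=\sgn\Gamma_{ab}$ on its edges. Multiply $\hat y$ by $\varsigma_a$ on each cell $a$, and merge each tree into one cell.
\ENDFOR
\STATE Output $\hat y\hat y^\top$.
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}

We do not assume balanced communities. For Algorithm \ref{alg:sdp}, the signal $\mu$ may have negative entries, as in \cite{KH}. For Algorithm \ref{alg:dyn} we assume $q^{(k)}\le1/2\le p^{(k)}$, so that all $\theta_e\ge0$. The values $\theta_e$ are otherwise arbitrary, and almost all of them may be zero. The constants in Algorithm \ref{alg:dyn} are chosen for the proof and are far from practical.

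\section{A Noise Inequality for Metrics of Negative Type}

In this section we bound the noise by the signal, simultaneously for all errors that Algorithm \ref{alg:sdp} could make.

\begin{definition}[Negative Type]
The cone $\cN$ consists of the matrices $d_{ij}=\|u_i-u_j\|^2$, with Euclidean vectors $u_i$, that satisfy $d_{ik}\le d_{ij}+d_{jk}$.
\end{definition}

\begin{definition}[Expansion and Negative Load]
Call $S$ \emph{small} if $0<|S|\le n/\sqrt\ell$. Define
\[
h=\min_{0<|S|\le n/2}\frac{\mu^+(\partial S)}{|S|},\qquad
h_0=\min_{S\ \mathrm{small}}\frac{\mu^+(\partial S)}{|S|}\ \ge h,\qquad
\beta=\sup_{0\ne d\in\cN}\frac{\mu^-(d)}{\mu^+(d)}.
\]
We assume $h>0$ whenever these quantities are used.
\end{definition}

If $\mu\ge0$, then $\beta=0$. In our notation the constant of \cite{KH} is
\[
\phi_{\bar G}=\tfrac12d^+_{\min}\Phi^2-2\max_S\mu^-(\partial S),
\]
where $d^+_{\min}$ and $\Phi$ are the minimum degree and the conductance of $\mu^+$.

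\begin{lemma}\label{lem:beta}
We have $(1-\beta)h\ge2\phi_{\bar G}$ and $\beta\le C\sqrt\ell\,\max_S\mu^-(\partial S)/\mu^+(\partial S)$.
\end{lemma}

For $\delta\in(0,1)$ and a sufficiently large absolute constant $C_1$, put
\[
\bar\sigma=\sigma+\sqrt\ell,\qquad M=\bar\sigma\ell^{-3/8},\qquad
\varepsilon=\frac{C_1\bar\sigma\ell^{3/8}}{h},\qquad
\tau_\delta=\sigma\sqrt{2\log(n/\delta)}+\tfrac23\log(n/\delta).
\]

\begin{theorem}[Noise Inequality]\label{thm:noise}
\emph{(a)} With probability at least $1-\delta-2/n$,
\[
-\xi(d)\le\Big(\frac{\tau_\delta}{h_0}+\varepsilon\Big)\mu^+(d)\qquad\text{for all }d\in\cN.
\]
\emph{(b)} If all $N_{ij}\le M/2$, then with probability at least $1-2/n$,
\[
-\xi(d)\le\Big(\max_{S\ \mathrm{small}}\frac{(-\xi(\partial S))_+}{\mu^+(\partial S)}+\varepsilon\Big)\mu^+(d)\qquad\text{for all }d\in\cN.
\]
\end{theorem}

Because $3/8<1/2$, the error $\varepsilon$ tends to zero already below the recovery threshold.

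\section{Exact Recovery with Clients of Unknown Quality}

Our main theorem follows from the noise inequality.

\begin{theorem}[Exact Recovery from Edge Expansion]\label{thm:main}
\emph{(a)} If
\begin{equation}\label{eq:main}
\beta+\frac{\tau_\delta}{h_0}+\varepsilon<1,
\end{equation}
then $Y^*$ is the unique optimum of Algorithm \ref{alg:sdp} with probability at least $1-\delta-2/n$.

\emph{(b)} Suppose that $\mu\ge0$, $\varepsilon<1$, and all $N_{ij}\le M/2$. Outside an event of probability $2/n$, the matrix $Y^*$ is the unique optimum whenever $w(\partial S)>\varepsilon\mu(\partial S)$ for every small $S$.
\end{theorem}

Exhaustive maximization of $y^\top Wy$ recovers the labels exactly when $w(\partial S)>0$ for every cut. Part (b) therefore says that the relaxation matches exhaustive search on each realization, up to the margin $\varepsilon$.

Part (a) also tolerates an adversary who sees all reports and then adds a symmetric matrix $B$ to $W$. It suffices that \eqref{eq:main} holds with $\mu^-+(B\circ Y^*)^-$ in place of $\mu^-$ in the definition of $\beta$.

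\begin{corollary}\label{cor}
Fix $c>0$. Algorithm \ref{alg:sdp} succeeds with probability tending to $1$ under either of these conditions:
\begin{enumerate}
\item[(i)] $(1-\beta)h\ge(1+c)\big(\sigma\sqrt{2\log n}+\frac23\log n\big)$;
\item[(ii)] $\beta\to0$, $\ \sigma^2\gg\log n$, $\ h\gg\sigma(\log n)^{3/8}$, and $h_0\ge(1+c)\,\sigma\sqrt{2\log n}$.
\end{enumerate}
\end{corollary}

Theorem 2 of \cite{KH} is proved under the explicit hypothesis $\phi_{\bar G}>0$ and $48\sigma^2\ell\le3\phi_{\bar G}^2-8\phi_{\bar G}\ell$. This forces $\phi_{\bar G}\ge4\sigma\sqrt\ell$ and $\phi_{\bar G}\ge8\ell/3$. By Lemma \ref{lem:beta} we then have $(1-\beta)h\ge4\sigma\sqrt\ell+8\ell/3$, so (i) holds. Section \ref{sec:ex} shows that the gain can be polynomial in $n$. For $\mu\ge0$ and $\sigma^2\gg\ell$, condition (ii) also covers the sharp spectral condition $\lambda_2\ge(1+c)\sigma\sqrt{2\ell}$ on the Laplacian of $\mu$, since $\mu(\partial S)\ge\lambda_2|S|(1-|S|/n)$.

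Expansion asks the signal across a cut to grow in proportion to $|S|$. Our second result only compares it with the noise across the same cut.

\begin{definition}[Cut Signal-to-Noise Ratio]
Let $\Lambda=\min_{\emptyset\ne S\subsetneq V}\mu(\partial S)^2/N(\partial S)$, with $0/0=0$.
\end{definition}

\begin{theorem}[Exact Recovery on Every Topology]\label{thm:cut}
Let the fields of view be arbitrary, and let all $\theta_e\ge0$. If
\[
\Lambda\ge C\log n\,\log^2m,
\]
then Algorithm \ref{alg:dyn} outputs $Y^*$ with probability at least $1-3/m$. It uses $O(m\log^2m)$ arithmetic operations and random draws.
\end{theorem}

For comparison, suppose that the $r^{(k)}$ are bounded away from zero, so that $N(\partial S)\lesssim\sigma^2|S|$. The hypothesis of \cite{KH} then forces $\mu(\partial S)^2/N(\partial S)\gtrsim|S|\log n$ for $|S|\le n/2$. Theorem \ref{thm:cut} replaces the factor $|S|$ by $\log^2m$. It asks more of very small sets, so neither of our two recovery theorems contains the other.

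\section{Impossibility Below the Threshold}

The next result applies even to a server that knows all parameters and has unlimited time. Its proof is the usual search for one outvoted node, as in \cite{ABBS}.

\begin{theorem}\label{thm:lower}
Fix $c\in(0,2)$. Suppose that every node lies in exactly $N_0\gg\log n$ reports, that $p^{(k)}=1-q^{(k)}$, and that all $\theta_e$ equal $\theta>0$. If $N_0\theta^2\le(2-c)\log n$ and $y^*$ is uniform on $\{\pm1\}^n$, then every estimator of $Y^*$ fails with probability tending to $1$.
\end{theorem}

Apply this when all pairs are viewed equally often and $N_0\theta^2\asymp\log n$. Then
\[
\beta=0,\qquad \sigma^2\sim N_0,\qquad h\ge N_0\theta/2,\qquad h_0\sim N_0\theta,\qquad \Lambda=N_0\theta^2.
\]
Hence the constant $\sqrt2$ in Corollary \ref{cor}(ii) cannot be lowered for any algorithm. Likewise, no theorem in terms of $\Lambda$ can ask for only $(2-c)\log n$. These are statements about the best possible conditions in terms of our parameters. On a particular instance, a server that knows the clients may do better. We do not know whether the factor $\log^2m$ in Theorem \ref{thm:cut} can be removed.

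\section{Illustrative Examples}\label{sec:ex}

\textbf{A Hidden Ring.}
Give each pair its own client, and place the nodes on a circle in an order unknown to the server. Let $\theta_e=1/2$ for pairs at circular distance at most $b$, where $1\ll b\ll n$, and $\theta_e=0$ for all other pairs. The graph of viewed pairs is complete and says nothing about the ring.

For $|S|\le n/2$ we have $\mu(\partial S)\gtrsim b\min(|S|,b)$, and arcs attain this order. Indeed, either some window of $b+1$ consecutive nodes has $S$-density in $[1/4,3/4]$, or all windows have density below $1/4$. Since $N(\partial S)\asymp n|S|$,
\[
\sigma^2\asymp n,\qquad \phi_{\bar G}\asymp\lambda_2\asymp b^3/n^2,\qquad h\asymp b^2/n,\qquad \Lambda\asymp\min(b^2/n,\ b^4/n^2).
\]
The sufficient bandwidths, up to logarithmic factors, are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Guarantee & \cite{KH}, or $\lambda_2\gtrsim\sigma\sqrt{\log n}$ & Theorem \ref{thm:main} & Theorem \ref{thm:cut}\\
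\midrule
Bandwidth $b$ & $n^{5/6}$ & $n^{3/4}$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Signed Signals.}
The condition $\phi_{\bar G}>0$ forces the \emph{total} negative weight of $\mu$ to be below $d^+_{\min}/2$. By Lemma \ref{lem:beta}, we have $\beta\le1/2$ as soon as the negative weight in each cut is at most a fraction $1/(C\sqrt{\log n})$ of the positive weight. On a complete graph with unit weights, this allows order $n^2/\sqrt{\log n}$ well-spread negative pairs instead of order $n$.

\appendix

\section{Overview}

For Theorem \ref{thm:noise}, we split the points of a metric into a bounded bulk and a few distant points. The bulk lies along a short path from a fixed polynomial family. It thus has few degrees of freedom and cannot correlate well with the noise. On the distant points, the noise is essentially linear in the distance to the center. This term is an integral over cuts and can be bounded with no loss in the constant.

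For Theorem \ref{thm:cut}, the voting process becomes monotone after multiplication by the true labels, whatever the $\theta_e\ge0$ are. Its correlations therefore have the correct signs, and merging is safe. To see that merges do occur, we follow the sensitivity of the opinions to their initial values. If neighboring opinions nearly cancelled, this sensitivity would grow geometrically. A bounded monotone function cannot sustain such growth for $\log n$ steps.

\section{Proofs of Lemma \ref{lem:beta} and Theorem \ref{thm:noise}}

If $d\in\cN$, $o\in V$ and $f_i=d_{io}$, the triangle inequality gives
\begin{equation}\label{eq:coarea}
\int_0^\infty\mu^+(\partial\{f>s\})\,ds=\sum_{i<j}\mu^+_{ij}|f_i-f_j|\le\mu^+(d).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
Let $v=\sum_{i<j}\mu^-_{ij}$. Every cut of $\mu^+$ has weight at least $h$, so \eqref{eq:coarea} gives $h\max d_{ij}\le\mu^+(d)$. Hence $\beta\le v/h$. For $|S|\le n/2$, both sides of the cut have volume at least $d^+_{\min}|S|$, so $h\ge d^+_{\min}\Phi\ge d^+_{\min}\Phi^2$. A random cut shows that $\max_S\mu^-(\partial S)\ge v/2$. Therefore $2\phi_{\bar G}\le h-2v\le(1-\beta)h$.

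The second claim is the theorem of Chang, Naor and Ren \cite{CNR} that the negative type relaxation of sparsest cut has integrality gap $O(\sqrt{\log n})$, applied with capacities $\mu^+$ and demands $\mu^-$. It is not used in the proofs below.
\end{proof}

We use four known results.
\begin{itemize}
\item[(T1)] \cite{ARV}. For weights $c\ge0$ and $0\ne d\in\cN$,
$\ \min_S\frac{c(\partial S)}{|S|(n-|S|)}\le C\sqrt\ell\,\frac{c(d)}{\sum_{i<j}d_{ij}}$.
\item[(T2)] Fractional tree packing \cite{NW}. If all cuts of $c\ge0$ have weight at least $h$, there is a random spanning tree containing each pair $\{i,j\}$ with probability at most $2c_{ij}/h$. By Carath\'eodory's theorem, at most $n^2$ trees are needed.
\item[(T3)] Grothendieck's inequality. For any matrix $Q$ and vectors $u_i,v_j$ of norm at most $1$,
$\ |\sum Q_{ij}\langle u_i,v_j\rangle|\le2\max x^\top Qx'$, the maximum being over sign vectors.
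\item[(T4)] \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let a symmetric matrix have independent centered entries bounded by $2M$, with total variance at most $\sigma^2$ in each row. Its norm is at most $C(\sigma+M\sqrt\ell)$ with probability at least $1-1/n$.
\end{itemize}

\begin{lemma}\label{lem:bern}
If a function $\Psi$ of the reports changes by at most $2c_e$ when $X_e$ is flipped, then for $u>0$,
\[
\PP\Big(\Psi-\E\Psi>\sqrt{2u\textstyle\sum_ec_e^2\operatorname{Var}X_e}+\tfrac23u\max_ec_e\Big)\le e^{-u}.
\]
\end{lemma}
\begin{proof}
Since $X_e$ takes two values, the Doob martingale has increments $a_e(X_e-\E X_e)$ with predictable $|a_e|\le c_e$. They are bounded by $2c_e$ and have conditional variance at most $c_e^2\operatorname{Var}X_e$. Apply Bernstein's inequality for martingales.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Put $\Delta=\bar\sigma\ell^{3/8}$ and $\kappa=\lceil\ell^{1/4}\rceil$. Let $L$ be the Laplacian with weights $\xi$.

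\emph{Step 1: events that do not depend on the metric.}
Let $[x]_M$ denote $x$ clipped to $[-M,M]$, and define
\[
\zeta_{ij}=[\xi_{ij}]_M-\E[\xi_{ij}]_M,\qquad
z_i=\sum_{j\ne i}\big(-\zeta_{ij}+|\xi_{ij}-\zeta_{ij}|\big),\qquad z(S)=\sum_{i\in S}z_i.
\]
Each summand of $z_i$ is a $1$-Lipschitz function of $\xi_{ij}$, because its first term varies only inside $[-M,M]$ and its second only outside. Since $(|x|-M)_+\le x^2/(4M)$,
\begin{equation}\label{eq:Ez}
\E z_i\le2\sum_j\E(|\xi_{ij}|-M)_+\le\frac{\sigma^2}{2M}\le\Delta.
\end{equation}
Fix at most $n^2$ trees as in (T2) for $\mu^+$. For each tree, fix a depth-first order of $V$ and cut it into $\lceil n/\kappa\rceil$ blocks of at most $\kappa$ consecutive nodes. Let
$\mathcal B=\{b\in\mathbb R^n:\|b\|_2\le1,\ \|b\|_\infty\le\sqrt{\ell/n}\}$.
With probability at least $1-2/n$, the following all hold:
\begin{itemize}
\item[(E1)] $\|\zeta\|\le C\bar\sigma\ell^{1/8}$;
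\item[(E2)] $z(S)\le\Delta|S|+C(\sigma\sqrt{n|S|}+n)$ for all $S$;
\item[(E3)] $x^\top Lx'\le C\bar\sigma n/\sqrt\kappa$ for each tree and all sign vectors $x,x'$ constant on its blocks;
\item[(E4)] $b^\top Lx\le C\bar\sigma\sqrt n$ for all $b\in\mathcal B$ and all sign vectors $x$.
\end{itemize}
Here (E1) is (T4). The other three follow from Lemma \ref{lem:bern} and a union bound, with these parameters:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & bound on $\sum c_e^2\operatorname{Var}X_e$ & bound on $\max c_e$ & number of events & $u$\\
\midrule
(E2) & $2\sigma^2|S|$ & $2$ & $2^n$ & $n$\\
(E3) & $8\sigma^2n$ & $4$ & $n^24^{\lceil n/\kappa\rceil}$ & $3n/\kappa$\\
(E4) & $8\sigma^2$ & $4\sqrt{\ell/n}$ & $10^n$ & $3n$\\
\bottomrule
\end{tabular}
\end{center}
For (E4) we use a $1/2$-net of $\mathcal B$ in the norm whose unit ball is $\mathcal B$. It has at most $5^n$ points and costs a factor $2$.

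\emph{Step 2: splitting the metric.}
Assume (E1)--(E4). Take $0\ne d\in\cN$ and put $A=\mu^+(d)/h>0$. By (T1), $\sum_{i<j}d_{ij}\le Cn\sqrt\ell A$. Hence there is a node $o$ such that $f_i=d_{io}$ satisfies
\[
\sum_if_i\le\alpha A,\qquad\text{where }\sqrt\ell\le\alpha= C\sqrt\ell.
\]
Set $t=4\alpha A/n$. At most $n/2$ nodes have $f_i>t/2$, so \eqref{eq:coarea} gives
\[
\sum_i(f_i-t/2)_+=\int_{t/2}^\infty|\{f>s\}|\,ds\le A.
\]
Let $F=\{f>t\}$ and $g_i=f_i\one\{i\in F\}$. It follows that
\begin{equation}\label{eq:F}
t|F|\le\sum_ig_i\le2A,\qquad |F|\le n/(2\alpha)\le n/\sqrt\ell.
\end{equation}
Write $d_{ij}=\|u_i-u_j\|^2$ with $u_o=0$, and let $U$ have rows $u_i$. Obtain $U'$ by setting the rows in $F$ to zero, and let $d'$ be its matrix of squared distances. This moves each point of $F$ to $o$. Thus $d'$ satisfies the triangle inequality, the rows of $U'$ have norm at most $\sqrt t$, and
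\begin{equation}\label{eq:move}
|d_{ij}-d'_{ij}|\le g_i+g_j.
\end{equation}

\emph{Step 3: the bulk.}
By (T2), one of the fixed trees has $d$-length at most $2A$. Its depth-first order is a path of $d$-length at most $4A$. By \eqref{eq:F} and \eqref{eq:move}, this path has $d'$-length at most $8A$.

Obtain $P$ from $U'$ by replacing each row with the first row of its block, and let $Z=U'-P$. The squared norm of a row $Z_i$ is at most the $d'$-length of its block, and also at most $4t$. So $\|Z\|_F^2\le8\kappa A$. The vector $b_i=\|Z_i\|/\sqrt{8\kappa A}$ satisfies $b_i^2\le2\alpha/(\kappa n)\le\ell/n$, and hence lies in $\mathcal B$ after any change of signs. Now
\[
\xi(d')=\tr(U'^\top LU')=\tr(P^\top LP)+\tr\big(Z^\top L(U'+P)\big).
\]
For the first term, apply (T3) to the matrix of block sums of $L$ and use (E3). For the second, apply (T3) to the matrix $(b_iL_{ij})$ and use (E4). We obtain
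\begin{equation}\label{eq:bulk}
|\xi(d')|\le C\bar\sigma\Big(\frac{nt}{\sqrt\kappa}+\sqrt{\kappa A\,nt}\Big)
\le C\bar\sigma A\Big(\frac{\alpha}{\sqrt\kappa}+\sqrt{\alpha\kappa}\Big)\le C\Delta A.
\end{equation}

\emph{Step 4: the distant points.}
We have $d_{ij}-d'_{ij}=g_i+g_j-2(UU^\top-U'U'^\top)_{ij}$. Use this identity for $\zeta$, and use \eqref{eq:move} for $\xi-\zeta$. This gives
\[
-\xi(d-d')\le\sum_iz_ig_i+\tr\big((U-U')^\top\zeta\,(U+U')\big).
\]
By (E1), the trace is at most $\|\zeta\|\cdot\sqrt{2A}\cdot2\sqrt{\alpha A}\le C\Delta A$. Next,
\[
\sum_iz_ig_i=t\,z(F)+\int_t^\infty z(\{f>s\})\,ds.
\]
By (E2) and \eqref{eq:F}, $t\,z(F)\le2\Delta A+C(\sigma\sqrt\alpha+\alpha)A\le C\Delta A$. Each set in the integral is small or empty. By \eqref{eq:coarea}, the integral is at most $\rho\,\mu^+(d)$, where
\[
\rho=\max_{S\ \mathrm{small}}\frac{z(S)_+}{\mu^+(\partial S)}.
\]
Together with \eqref{eq:bulk}, this proves
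\begin{equation}\label{eq:master}
-\xi(d)\le(\rho+C\Delta/h)\,\mu^+(d)\qquad\text{for all }d\in\cN.
\end{equation}

\emph{Step 5: bounding $\rho$.}
By Lemma \ref{lem:bern} and \eqref{eq:Ez}, $\max_iz_i\le\tau_\delta+\Delta$ with probability at least $1-\delta$. Then $\rho\le\tau_\delta/h_0+\Delta/h$, and \eqref{eq:master} gives (a).

In case (b) we have $|\xi_{ij}|\le2N_{ij}\le M$, so $\zeta=\xi$. By (E1),
\[
z(S)=-\xi(\partial S)-\one_S^\top\zeta\one_S\le-\xi(\partial S)+C\Delta|S|.
\]
Since $|S|\le\mu^+(\partial S)/h$ for small $S$, inequality \eqref{eq:master} gives (b).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
The matrix $Y^*$ is feasible. For any feasible $Y\ne Y^*$, put $d_{ij}=1-Y_{ij}Y^*_{ij}$. Since $Y\circ Y^*$ is positive semidefinite with unit diagonal, $d$ is a nonzero matrix of squared distances. The constraint with $(a_i,a_j,a_k)=(y_i^*,-y_j^*,y_k^*)$ reads $d_{ik}\le d_{ij}+d_{jk}$. Thus $d\in\cN$, $\mu^+(d)>0$, and
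\[
\tfrac12\langle W,Y^*-Y\rangle=w(d)=\mu^+(d)-\mu^-(d)+\xi(d).
\]
In case (a), Theorem \ref{thm:noise}(a) bounds this below by $(1-\beta-\tau_\delta/h_0-\varepsilon)\mu^+(d)>0$. In case (b), the maximum in Theorem \ref{thm:noise}(b) is less than $1-\varepsilon$, so again $w(d)>0$.
\end{proof}

An added matrix $B$ decreases $w(d)$ by at most $(B\circ Y^*)^-(d)$, and the event in Theorem \ref{thm:noise} does not involve $B$. This proves the remark on adversaries. For Corollary \ref{cor}, take $\delta=1/\ell$. Then $\tau_\delta\sim\sigma\sqrt{2\ell}+2\ell/3$ and $\bar\sigma\ell^{3/8}=o(\tau_\delta)$, so either condition implies \eqref{eq:main} for large $n$.

\section{Proof of Theorem \ref{thm:cut}}

Since $0\le\mu(\partial S)\le N(\partial S)$, every cut has $\mu(\partial S)\ge\Lambda$. In particular $m\ge n\Lambda/2$. We take the constant in the theorem large enough that $\gamma\Lambda\ge12/\eta^2$.

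A report is \emph{spent} once its slot has been opened. Call the state at the start of a phase \emph{good} if
\begin{itemize}
\item $\hat y=\omega_ay^*$ on each cell $a$, for some signs $\omega_a$, and
\item in every cut, the sum of $\theta_e$ over spent reports is at most $\frac\eta4\mu(\partial S)$.
\end{itemize}
Let $\mu_{ab}$ be the total signal between cells $a$ and $b$, and let $\mu(\cP)=\sum_{a<b}\mu_{ab}$.

In the next three lemmas we condition on a history that leads to a good state with at least two cells. Replace $x_a,H_a,\Gamma_{ab}$ by $\omega_ax_a,\omega_aH_a,\omega_a\omega_b\Gamma_{ab}$. The initial opinions and the Laplace variables are symmetric and $\psi$ is odd, so we may assume that all $\omega_a=1$. A merge is then correct if its score $\Gamma_{ab}$ is positive.

Each report is read at most once, and by only one cell. Condition on the past and on the reports and heads in the current slot, but not on their values. Then the $H_a^t$ are independent. Each is a Laplace variable plus independent signs with means $v_e=\theta_ex^t_{b(e)}$, where $b(e)$ is the cell at the other end of $e$. Let $Q(\cdot\,;v)$ be the quantile function of such a sum. The algorithm uses the report values only through the $H_a^t$. We may therefore realize the phase by setting
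\[
H_a^t=Q(U_a^t;v),
\]
where the $U_a^t$ are uniform on $(0,1)$ and independent of each other, of the slots and heads, and of the initial opinions.

\begin{lemma}[Monotonicity]\label{lem:mono}
The function $Q(u;v)$ is increasing in $u$ and continuously differentiable in $v$. It satisfies $\partial Q/\partial v_e\ge e^{-2}$ and $Q(1-u;-v)=-Q(u;v)$.
\end{lemma}
\begin{proof}
Let $F$ and $f$ be the distribution function and the density of the sum. Let $f_0$ be the density with the sign $e$ omitted. It is a mixture of shifted Laplace densities, so it is positive and $\log f_0$ is $1$-Lipschitz. We have
\[
-\frac{\partial F(z)}{\partial v_e}=\frac12\int_{z-1}^{z+1}f_0\ \ge\ e^{-2}\max\{f_0(z-1),f_0(z+1)\}\ \ge\ e^{-2}f(z).
\]
Implicit differentiation of $F(Q)=u$ gives the derivative bound. The last identity holds because negating $v$ negates the sum in law.
\end{proof}

\begin{lemma}[Merges Are Correct]\label{lem:sound}
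The probability that some $\Gamma_{ab}\le-\eta$ at the end of the phase is at most $2m^{-3}$.
\end{lemma}
\begin{proof}
Consider one run. Condition on all slots and heads, on the earlier runs, and on the sampled time $t$. The scales $D_a$ are then fixed. By Lemma \ref{lem:mono} and $\theta_e\ge0$, both $\sgn(H_a^t)$ and $x_b^t$ are nondecreasing functions of the independent variables $(x^0,U)$. Both change sign under $(x^0,U)\mapsto(-x^0,1-U)$, so both have mean zero.

By Harris's inequality \cite{Harris}, bounded nondecreasing functions of independent variables have nonnegative covariance. Hence $\Gamma_{ab}$ is an average of $R$ terms in $[-1,1]$, each with nonnegative mean given the earlier runs. The Azuma--Hoeffding inequality gives $\PP(\Gamma_{ab}\le-\eta)\le e^{-\eta^2R/2}\le m^{-4}$. There are at most $2m$ scores.
\end{proof}

\begin{lemma}[Merges Occur]\label{lem:progress}
The partition $\cP'$ at the end of the phase satisfies $\E\mu(\cP')\le(1-\eta)\mu(\cP)$.
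\end{lemma}
\begin{proof}
Choose a uniformly random run of the phase, and let $t$ be its sampled time. Independently choose a cell $a$ with probability proportional to $\mu(\partial a)$. Probabilities below include these choices. Put $\nu_a=\gamma\mu(\partial a)$, so that $1\le\nu_a\le m$. We show that $|H_a^t|$ is comparable to $\nu_a$ with constant probability.

\emph{Step 1: sensitivity grows slowly.}
Within a run, with the slots, heads, scales and $U$ fixed, define
\[
\chi_a^t=\sum_b\frac{\partial x_a^t}{\partial x_b^0}.
\]
Almost surely no $H_a^t$ equals $0$ or $\pm D_a$, so the derivatives exist and the chain rule applies. We have $\chi_a^0=1$. By Lemma \ref{lem:mono},
\begin{equation}\label{eq:chi}
2\chi_a^{t+1}\ge\chi_a^t+\frac{e^{-2}\,\one\{|H_a^t|<D_a\}}{2\sqrt{|H_a^t|D_a}}\sum_e\theta_e\chi^t_{b(e)},
\end{equation}
where the sum is over the reports read by $a$ at time $t$.

The opinion $x_a^T\in[-1,1]$ is nondecreasing in $x_b^0$, which is uniform on $[-1,1]$. Thus $\E[\partial x_a^T/\partial x_b^0]\le1$, and $\E\chi_a^T\le n$. The time $t$ is uniform and independent of the run, so telescoping and Jensen's inequality give
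\[
\E\log_2\frac{2\chi_a^{t+1}}{\chi_a^t}=1+\frac{\E\log_2\chi_a^T}{T}\le2.
\]
The logarithm on the left is nonnegative by \eqref{eq:chi}. Therefore
\begin{equation}\label{eq:p1}
\PP(2\chi_a^{t+1}>2^{20}\chi_a^t)\le0.1.
\end{equation}

\emph{Step 2: a slot is a representative sample.}
Define
\[
\bar x_a=\sum_{b\ne a}\frac{\mu_{ab}}{\mu(\partial a)}x_b^t,\qquad
\pi_a=\sum_{b\ne a}\frac{\mu_{ab}}{\mu(\partial a)}\one\{\chi_b^t\ge\chi_a^t\},\qquad
G_a=\sum_e\theta_e\one\{\chi^t_{b(e)}\ge\chi_a^t\},
\]
with the last sum as in \eqref{eq:chi}. We claim that for each fixed run, time and cell,
\begin{equation}\label{eq:sample}
\E|H_a^t/\nu_a-\bar x_a|\le\eta,\qquad \E|G_a/\nu_a-\pi_a|\le\eta.
\end{equation}
The vectors $x^t$ and $\chi^t$ are determined before the slot is opened. Given this past, each unspent report crossing $\partial a$ is read by $a$ independently with probability $\gamma$, because the geometric law is memoryless.

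The conditional means of $H_a^t/\nu_a$ and $G_a/\nu_a$ thus differ from $\bar x_a$ and $\pi_a$ by at most the spent fraction of $\mu(\partial a)$. This fraction has expectation at most $\eta/4+2\gamma RT\le\eta/2$. Both conditional variances are at most
\[
\frac{\gamma N(\partial a)+2}{\nu_a^2}\le\frac1{\gamma\Lambda}+\frac2{(\gamma\Lambda)^2}\le\frac{\eta^2}4.
\]
This proves \eqref{eq:sample}.

For each pair of cells, at least one of $\chi_b^t\ge\chi_a^t$ and $\chi_a^t\ge\chi_b^t$ holds. Since $\mu_{ab}=\mu_{ba}$, the random cell has $\E\pi_a\ge1/2$, and so $\PP(\pi_a\ge1/4)\ge1/3$. By \eqref{eq:sample},
\begin{equation}\label{eq:p2}
\PP(G_a\ge\nu_a/8)\ge1/3-8\eta.
\end{equation}

\emph{Step 3: the scales adjust themselves.}
Fix a cell $a$. In run $j$, with its sampled time $t$, write
\[
E_j=\log\frac{D_a}{2\nu_a},\qquad I_j=\one\{|H_a^t|\ge D_a\},\qquad B_j=\one\{|H_a^t|\ge2\nu_a\}.
\]
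Then $-\log(2m)\le E_1\le0$ and $E_{j+1}=E_j+I_j-0.01$. Also $\E B_j\le\eta$, by \eqref{eq:sample} and $|\bar x_a|\le1$. If $E_j\le0$ then $E_{j+1}\le1$, and if $E_j>0$ then $I_j\le B_j$. Consequently
\[
\max(E_{j+1},1)\le\max(E_j,1)+B_j-0.01\cdot\one\{E_j>2\}.
\]
Summing over $j$ gives $\sum_j\one\{E_j>2\}\le100\sum_jB_j$ and $E_{R+1}\le1+\sum_jB_j$. The latter implies
\[
\sum_jI_j=E_{R+1}-E_1+0.01R\le1+\log(2m)+\sum_jB_j+0.01R.
\]
Since $1+\log(2m)\le0.01R$, averaging over runs and cells yields
\begin{equation}\label{eq:p3}
\PP(D_a>2e^2\nu_a)\le100\eta,\qquad \PP(|H_a^t|\ge D_a)\le0.02+\eta.
\end{equation}

\emph{Step 4: conclusion.}
By \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:p3}, with probability at least $1/3-0.12-109\eta\ge1/5$ we have all of
\[
2\chi_a^{t+1}\le2^{20}\chi_a^t,\qquad G_a\ge\nu_a/8,\qquad |H_a^t|<D_a\le2e^2\nu_a.
\]
On this event, \eqref{eq:chi} gives
\[
2^{20}\ge\frac{e^{-2}G_a}{2\sqrt{|H_a^t|D_a}}\ge\frac{e^{-3}}{16\sqrt2}\sqrt{\frac{\nu_a}{|H_a^t|}}\ge2^{-9}\sqrt{\frac{\nu_a}{|H_a^t|}},
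\]
so $|H_a^t|/\nu_a\ge2^{-58}=16\eta$. Using \eqref{eq:sample} once more,
\[
\E\sum_{a\ne b}\frac{\mu_{ab}}{2\mu(\cP)}\Gamma_{ab}
=\E\big[\sgn(H_a^t)\,\bar x_a\big]\ge\E\frac{|H_a^t|}{\nu_a}-\eta\ge\frac{16\eta}5-\eta\ge2\eta.
\]
Finally, $\Gamma_{ab}\le\eta+\one\{\Gamma_{ab}\ge\eta\}$. In expectation, the pairs with $\Gamma_{ab}\ge\eta$ therefore carry at least a fraction $\eta$ of $\mu(\cP)$. Each such pair ends up in one cell of $\cP'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
Over the whole algorithm, each report is spent independently with probability at most $2\gamma JRT=\eta/8$. By Chernoff's bound, the spent signal in a given cut exceeds $\frac\eta4\mu(\partial S)$ with probability at most $e^{-\eta\mu(\partial S)/24}$. For each integer $j\ge1$, a connected weighted graph has at most $n^{2j}$ cuts of weight at most $j$ times the minimum \cite{KS}. Hence the second requirement of a good state ever fails with probability at most
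\[
\sum_{j\ge1}n^{2j+2}e^{-\eta j\Lambda/24}\le1/m.
\]
By Lemma \ref{lem:sound}, the probability that some phase starts in a good state and makes a wrong merge is at most $2Jm^{-3}\le1/m$.

Let $\mathcal G_j$ be the event that phases $1,\dots,j$ all start in good states, and let $\cP_j$ be the partition after phase $j$. Lemma \ref{lem:progress}, which is trivial when there is only one cell, gives by induction
\[
\E\big[\mu(\cP_J)\one_{\mathcal G_J}\big]\le(1-\eta)^Jm\le1/m.
\]
A partition with at least two cells has $\mu(\cP)\ge\Lambda\ge1$. So with probability at least $1-3/m$, all merges are correct and a single cell remains. In that case $\hat y=\pm y^*$.

Updating the opinions costs $O(nJRT+m)=O(m)$ operations, because $JRT\le\Lambda\le2m/n$. Updating the scores and merging cost $O(mJR)=O(m\log^2m)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Under the uniform prior, the optimal estimator maximizes $y^\top Wy$. It fails if $w(\partial\{i\})<0$ for some node $i$. We show that such a node exists with probability tending to $1$.

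Select each node with probability $1/\ell$, and discard those with more than $2N_0/\ell$ reports to other selected nodes. By Markov's inequality, a selected node survives with probability at least $1/2$. So there is a fixed set $I$, with $|I|\ge n/(2\ell)$, in which each node has at most $2N_0/\ell$ reports inside $I$.

For $i\in I$, write $w(\partial\{i\})=A_i+B_i$, where $A_i$ collects the reports to $V\setminus I$. The $A_i$ are independent. Each is a sum of $(1-o(1))N_0$ independent signs of mean $\theta=o(1)$, and $\E A_i\le\sqrt{(2-c)N_0\ell}$. Since $\ell=o(N_0)$, the moderate deviation estimate for the binomial distribution gives
\[
\PP(A_i\le-\sqrt{N_0})\ge\exp\big(-(1+o(1))(2-c)\ell/2\big)=n^{-1+c/2-o(1)}.
\]
With probability tending to $1$, some $i\in I$ therefore has $A_i\le-\sqrt{N_0}$. Take the first such $i$. The reports inside $I$ are independent of this choice. Their sum $B_i$ has mean at most $2N_0\theta/\ell=o(\sqrt{N_0})$ and variance at most $2N_0/\ell$. By Chebyshev's inequality, $B_i<\sqrt{N_0}$ with probability tending to $1$, and then $w(\partial\{i\})<0$.
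\end{proof}

\end{document}
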